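# Minimax Regret of Factorization Bandits with Bounded Cascade Objectives, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

A factorization bandit writes the activation probability of each network edge as the inner product of two unknown $d$-dimensional node factors. We determine how much regret this structure saves. We consider independent cascades with edge-level feedback on a known graph, arbitrary factors of polynomially bounded norm, and objectives that may be any $[0,1]$-valued function of the action and the cascade. For every graph, every $2\le d\le|V|$ and every $T\ge|E|$, the minimax regret over such objectives is, up to logarithmic factors,
$$\sqrt{T\sum_{u\in V}\Big(\sqrt{D_u}+\min(d,D_u)+\min(d,D'_u)\Big)},$$
where $D_u$ and $D'_u$ are the out-degree and in-degree of $u$. Without factorization the rate is $\sqrt{T\sum_uD_u}$.

We also treat 1-norm smooth objectives when each cascade has at most $r$ giving nodes and $c\ge r$ receiving nodes. There we replace the factor $\sqrt r+\sqrt c$ in the bound stated by Wu et al. (2019) with $(rc)^{1/4}$. On a family of bipartite graphs, the resulting bound is tight up to $\sqrt d$ and logarithms. Our algorithms do not run in polynomial time, and our lower bounds use objectives other than the influence spread.

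**Keywords:** Factorization bandit; Online influence maximization; Minimax regret; Adaptive confidence sets

## 1 Introduction

A marketer who seeds a social network rarely knows how likely one user is to activate another. Online influence maximization learns these probabilities from the cascades produced by the marketer's own campaigns [7, 18, 19]. When the edges are learned separately, the standard regret bounds grow with the number of edges.

Field experiments suggest describing each user by an influence and a susceptibility [2]. Wu et al. [20] turned this into a bandit model in which $p_{uv}=\theta_u^\top\beta_v$. The model has $O(d|V|)$ parameters, and an observation on one edge is informative about others. They argued that the cost of learning should therefore follow the number of nodes.

Counting parameters does not settle this question. A bandit learner must fit the edges it observes often, and it must also make sure that a neglected node does not hide a better action. One latent coordinate can change all out-edges of a single node while leaving the rest of the network untouched. Observations elsewhere cannot exclude such a change.

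We show that these two costs **add**. Fitting the model costs its number of parameters, once for the whole network. Checking the fit at node $u$ costs $\sqrt{D_u}$, whereas learning that node from scratch would cost $D_u$. This leads to three results.

1. **A rate for every network.** For $[0,1]$-valued objectives, $d\ge2$ and $T\ge|E|$, we find the minimax regret on every graph up to logarithmic factors (Theorems 1 and 2). On a complete graph with fixed $d$, it is $\tilde\Theta(|V|^{3/4}\sqrt T)$. This is below the unstructured rate $|V|\sqrt T$ and above the rate $\sqrt{|V|T}$ suggested by the parameter count.
2. **A sharp bound under 1-norm smoothness.** In the parameters used in [20], we replace a sum of two cascade-size terms with their geometric mean. For fixed $d$, this is optimal up to logarithms on a family of bipartite graphs (Theorems 3 and 4).
3. **No conditioning assumptions.** The upper bounds need only a polynomial bound on the factor norms. They use no incoherence, singular value gap or accurate initialization.

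These results concern statistical cost. The algorithms maintain a mixture over exponentially many models and optimize over a confidence set.

## 2 Related Work

The independent cascade formulation of influence maximization is due to Kempe et al. [13]. Its online version is a combinatorial bandit with probabilistically triggered arms [7]. Wang and Chen [18] introduced the smoothness condition used below and obtained $\tilde O(|V||E|\sqrt T)$ regret for the spread. Perrault et al. [16] gave gap-dependent bounds corresponding to $\tilde O(|V|\sqrt{|E|T})$, and Liu et al. [15] developed a general variance-aware analysis. These methods learn edges separately. Wen et al. [19] share information through known edge features.

The closest work is IMFB [20], which combines alternating least squares with a confidence interval for each edge. Its analysis relies on a local convergence result, a point we return to in Section 3.3. Analyses of other low-rank bandit models [10, 11, 12] depend on quantities such as average factor values, singular values or incoherence. General theories of interactive learning [8, 21] multiply an exploration factor by the log-cardinality of the model class. With the natural values $|V|$ and $d|V|$ for these quantities, they give no gain over learning edges separately.

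Our main tool comes from statistics. The error of an estimator in $D$ dimensions can be certified at a cost of order $\sqrt D$ [4, 14], for example by sample splitting [17]. Carpentier et al. [6] study confidence sets of this kind for matrix completion. The matching testing lower bounds go back to Ingster; see [9]. We also use the information bound for Bayesian mixtures [22], the conversion of online predictions into confidence sets [1], a total-variance argument from reinforcement learning [3], and the binary-counter construction of [5]. Our contribution is to build local certificates under adaptive cascade feedback and to show that they give the optimal regret.

## 3 Method

### 3.1 Problem Setup

#### 3.1.1 Factorized cascades

Let $G=(V,E)$ be a known directed graph without loops or parallel edges, with $n=|V|$ and $m=|E|\ge1$. Write $E_u$ for the set of out-edges of $u$, $D_u=|E_u|$, and $D'_u$ for its in-degree. For $1\le d\le n$, the unknown probability vector belongs to
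$$\mathcal P_d=\{p\in[0,1]^E:\ p_{uv}=\theta_u^\top\beta_v,\ \ \theta_u,\beta_v\in\mathbb R^d,\ \ \|\theta_u\|_2,\|\beta_v\|_2\le n\}.$$
Any other polynomial norm bound would change only the constants in our upper bounds.

A cascade starts by activating a seed set. The lowest-numbered unprocessed active node then reveals its out-edges in a fixed order. Each outcome is an independent $\mathrm{Bernoulli}(p_e)$ variable, and outcome 1 activates the receiving node. This continues until all active nodes are processed. The learner sees every revealed outcome.

Equivalently, draw an infinite table of independent variables $Y_{e,j}\sim\mathrm{Bernoulli}(p_e)$. The $j$-th activation of $u$ reveals $Y_{e,j}$ for all $e\in E_u$.

#### 3.1.2 Objectives and regret

In round $t=1,\dots,T$, with $T\ge2$, the learner is shown a finite action set. Each action specifies a seed set and a known payoff function of the revealed outcomes. The action set may depend on the past. Let $f_t(a,p)$ be the expected payoff of action $a$. The regret is
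$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_af_t(a,p)-f_t(a_t,p)\Big).$$

**Definition 1 (Bounded objective).** An objective is *bounded* if all payoffs lie in $[0,1]$.

Examples are the spread divided by $n$, the event of reaching a quota, and the smallest fraction reached in any community.

**Definition 2 (Smooth objective [18]).** An objective is *$B$-smooth* if, for all $t$, $a$ and $p,p'\in[0,1]^E$,
$$|f_t(a,p')-f_t(a,p)|\le B\,\mathbb E_{a,p}\sum_{e\text{ revealed}}|p'_e-p_e|.$$

Throughout, we use
$$N_d=\sum_u\big(\min(d,D_u)+\min(d,D'_u)\big),\qquad \Psi=\sum_u\sqrt{D_u},\qquad \Gamma=N_d+\Psi,\qquad L=6\log(2nT).$$

### 3.2 A Forecast-and-Certify Solution

#### 3.2.1 Forecasting

Let $\mathcal G$ be the set of multiples of $1/(16n^4T)$ in $[-n,n]$, so that $|\mathcal G|\le e^L$. Call an edge $(u,v)$ *light* if $D_u\le d$ or $D'_v\le d$.

Define a finite class $\mathcal M$ as follows. Each light edge receives its own value from $\mathcal G$. Every other edge receives $\theta_u^\top\beta_v$, with factors in $\mathcal G^d$. All values are then clipped to $[\gamma,1-\gamma]$, where $\gamma=1/(8n^2T)$.

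The forecaster starts from the uniform prior on $\mathcal M$ and processes outcomes in the order they are revealed. Let $q_{e,j}$ be its posterior mean for edge $e$ just before it processes $Y_{e,j}$. Define
$$\Lambda_u(t)=\sum\mathrm{kl}(p_e\|q_{e,j}),$$
where kl is the Bernoulli relative entropy and the sum runs over outcomes on $E_u$ revealed before round $t$. Put $\Lambda_u=\Lambda_u(T+1)$.

**Lemma 1 (Forecast error).** Under any policy, $\mathbb E\sum_u\Lambda_u\le N_dL+1$.

The learner does not know how this error is distributed among the nodes, so it measures the error at each node.

#### 3.2.2 Certifying a node

Let $u$ have $D_u\ge1$ and $T_u\ge3$ past activations. We call such a node *tested*. Let $\tau=\tau_u$ be the largest power of two with $3\tau\le T_u$, and put $\nu=L/\tau$. On $E_u$, let $y^0,y^1,y^2$ be the means of the first three consecutive batches of $\tau$ observations. Set
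$$w_e=2y^0_e(1-y^0_e)+5\nu,\qquad \bar q_e=\frac1\tau\sum_{j\le\tau}q_{e,j}.$$
Let $\hat p_e$ be the projection of $\bar q_e$ onto the interval $y^0_e\pm2\sqrt{\nu w_e}$. Both $w$ and $\hat p$ are fixed before the last two batches are observed. Define
$$\|x\|_u^2=\tau\sum_{e\in E_u}\frac{x_e^2}{w_e},\qquad Z_u=\tau\sum_{e\in E_u}\frac{(y^1_e-\hat p_e)(y^2_e-\hat p_e)}{w_e},\qquad \rho_u=2\max(Z_u,0)+54L\sqrt{D_u}.$$
The confidence set in round $t$ is
$$\mathcal C_t=\{p'\in[0,1]^E:\ \|p'-\hat p\|_u^2\le\rho_u\text{ for every tested }u\}.$$

**Lemma 2 (Node certificates).** With probability at least $1-1/T$, the following hold in every round $t$. First, $p\in\mathcal C_t$. Second, for every tested $u$, every $e\in E_u$ and every $p'\in\mathcal C_t$,
$$w_e\le3p_e(1-p_e)+9L/\tau_u,\qquad \|p'-p\|_u^2\le120\Lambda_u(t)+432L\sqrt{D_u}.$$

#### 3.2.3 Certifying a group

Under a smooth objective, errors at simultaneously active nodes add up. These nodes may share receiving nodes, and then it is cheaper to test them together. The test data must come after all of their forecasts have been fixed. We arrange this with a binary counter.

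For each *level* $\tau\in\{1,2,4,\dots\}$ with $\tau\le T$, rank the nodes with $D_u\ge1$ in the order in which they complete $\tau$ activations, breaking ties by index. A ranked node keeps the vector $\bar q$ that averages its first $\tau$ forecasts.

A *block* is a set of ranks of the form $\{(j-1)2^h+1,\dots,j2^h\}$. It opens at the end of the round in which its last rank is filled. For each member, the next $2\tau$ activations give two batch means $y^1,y^2$, after which that member is *ready* in the block.

The binary expansion of the number of ranked nodes partitions them into at most $J=\lfloor\log_2n\rfloor+1$ open blocks, called *current*. A node is *certified at level $\tau$* if it is ready in its current block.

Let $I$ be a nonempty set of ready nodes in one current block. Write $E_I$ for its out-edges and $\partial I$ for their receiving nodes. For $\Theta=(\theta_u)_{u\in I}\in(\mathcal G^d)^I$, let $\Pi_\Theta$ be the orthogonal projection of $\mathbb R^{E_I}$ onto
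$$\{(\theta_u^\top b_v)_{(u,v)\in E_I}:b_v\in\mathbb R^d\}+\mathrm{span}(\bar q).$$
Define
$$Z(I)=\max_\Theta\ \tau\big\langle\Pi_\Theta(y^1-\bar q),\Pi_\Theta(y^2-\bar q)\big\rangle,\qquad b(I)=5dL\big(\sqrt{|I||\partial I|}+|I|\big).$$
Let $\mathcal C'_t$ consist of all $p'\in[0,1]^E$ such that, for every level and every such $I$,
$$\tau\sum_{e\in E_I}(p'_e-\bar q_e)^2\le2\max(Z(I),0)+3b(I).$$
If this set is empty, replace it by $[0,1]^E$.

**Lemma 3 (Group certificates).** With probability at least $1-16nTe^{-L}$, the following hold in every round $t$. First, $p\in\mathcal C'_t$. Second, for every $p'\in\mathcal C'_t$, every level $\tau$ and every $I$ as above,
$$\tau\sum_{e\in E_I}(p'_e-p_e)^2\le6\sum_{u\in I}\Lambda_u(t)+20b(I).$$

**Algorithm 1: Forecast and Certify (FAC).** For $t=1,\dots,T$:

1. Form $\mathcal C_t$ for a bounded objective, or $\mathcal C'_t$ for a smooth objective.
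2. Choose $(a_t,p_t)$ to maximize $f_t(a,p')$ over actions $a$ and vectors $p'$ in that set.
3. Play $a_t$ and pass the revealed outcomes to the forecaster.

### 3.3 Comparison with Existing Solutions

#### 3.3.1 Node balls vs. edge intervals

IMFB uses edge intervals that narrow as neighboring edges are observed. Such intervals cannot be valid throughout $\mathcal P_d$ when $d\ge2$.

Suppose every edge has been observed $\tau$ times. Compare $p\equiv1/2$ with the vector that raises a single edge $e$ by $1/(4\sqrt\tau)$. Both lie in $\mathcal P_2$. The relative entropy between the two data laws is at most $1/6$, so their total variation distance is below $0.3$. An upper bound on $p_e$ that is always valid with probability $0.9$ must therefore, under $p\equiv1/2$, exceed $p_e$ by at least $1/(4\sqrt\tau)$ with probability at least $0.6$.

This applies to every edge, whatever the degrees. FAC avoids the obstacle by certifying the total error on $E_u$ without locating it.

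#### 3.3.2 Local vs. global radii

A single confidence ball for the whole model lets an optimistic learner place the entire error allowance on whichever node it visits. It may then pay that allowance $|V|$ times. In FAC, each radius follows the error actually made at its node, so the allowance of Lemma 1 is paid once.

## 4 Regret Analysis

### 4.1 Bounded objectives

**Theorem 1.** For every graph, every $p\in\mathcal P_d$ and every sequence of bounded objectives, FAC satisfies
$$R(T)\le64L\sqrt{\Gamma\,(T+mL^2)}.$$

**Theorem 2.** There is an absolute constant $c_0>0$ such that the following holds for every graph, every $2\le d\le n$ and every $T\ge m$. There is a fixed action set with a bounded objective on which every learner has
$$R(T)\ge c_0\sqrt{\Gamma T}$$
for some $p\in\mathcal P_d$. No limit is imposed on the size of the seed sets.

**Proof sketch of Theorems 1 and 2.** A total-variance argument bounds the regret of a round by the variance-weighted error on its active nodes. Lemma 2 splits this error into a forecasting part and a testing part. These sum to about $N_d$ and $\Psi$. For the lower bound, one construction contains $\Omega(N_d)$ independent unknown signs. A second hides a random sign pattern on the out-edges of one node. Full proofs are in the supplement.

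**Analysis of Theorems 1 and 2.** For $T\ge m$ and $d\ge2$, the bounds match within a factor $O(L^2)$. Taking $d=n$ gives the unstructured model, for which $\Gamma=\Theta(m)$. When all in-degrees and out-degrees equal $D$, the minimax regret has three regimes.

| Latent dimension | Minimax regret, up to logarithms | Dominant cost |
|---|---|---|
| $2\le d\le\sqrt D$ | $D^{1/4}\sqrt{nT}$ | testing |
| $\sqrt D\le d\le D$ | $\sqrt{dnT}$ | fitting the factors |
| $d\ge D$ | $\sqrt{DnT}$ | fitting the edges |

Thus the parameter count gives the right answer once $d$ is at least about $\sqrt D$. Below that point, lowering $d$ brings no further polynomial gain.

For the spread on a complete graph, Theorem 1 gives $\tilde O((n^{7/4}+\sqrt d\,n^{3/2})\sqrt T)$ when $T\ge m$. For comparison, [20] states $\tilde O(dn^{5/2}\sqrt T)$, and [16] corresponds to $\tilde O(n^2\sqrt T)$. The spread has additional structure, and we do not claim optimality for that particular objective.

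Theorem 1 uses factorization only through Lemma 1. For any model class, a forecaster with $\mathbb E\sum_u\Lambda_u\le H$ gives regret $\tilde O(\sqrt{(H+\Psi)(T+m)})$ by the same proof.

### 4.2 Smooth objectives

A *giving node* of a cascade is an active node with at least one out-edge. A *receiving node* is the head of a revealed edge.

**Theorem 3.** Let $p\in\mathcal P_d$, let all out-degrees be at most $D$, and let the objectives be $B$-smooth. Suppose that every cascade almost surely has at most $r$ giving nodes and at most $c$ receiving nodes, where $r\le c$. Then FAC, which needs neither $r$ nor $c$, satisfies
$$R(T)=O\Big(BL^{5/2}\sqrt{dnDT}\,(rc)^{1/4}+BmL\Big).$$

**Theorem 4.** Let $n,D,r,c$ be powers of two with $\max(r,D)\le c\le\min(rD,n/32)$, and let $T\ge nD$. There are a graph on $n$ nodes with all in-degrees and out-degrees at most $D$, and a fixed 1-smooth objective that is nondecreasing in $p$, with two properties. Every cascade has $r$ giving and $c$ receiving nodes. Every learner has
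$$R(T)=\Omega\big(\sqrt{nDT}\,(rc)^{1/4}\big)$$
for some $p\in\mathcal P_2$.

**Proof sketch of Theorems 3 and 4.** Once the influence factors of $r$ nodes are fixed, their edge probabilities lie in a space of dimension at most $dc$. Testing in that space, uniformly over the $dr$ influence parameters, costs about $d\sqrt{rc}$. The lower bound hides rank-one sign patterns in disjoint complete bipartite graphs.

**Analysis of Theorems 3 and 4.** With degrees bounded by $D$, the bound stated in [20] is $\tilde O(Bd\sqrt{nDT}(\sqrt r+\sqrt c))$. If the giving nodes have disjoint neighborhoods, then $c=rD$, and that bound is no better than the per-edge bound $\tilde O(BD\sqrt{rnT})$ of [18]. For fixed $d$ and $T\ge nD$, Theorem 3 improves both by $D^{1/4}$. Theorem 4 shows that no larger polynomial improvement holds in general.

## 5 Conclusions & Future Work

For bounded cascade objectives, $d\ge2$ and $T\ge|E|$, the minimax regret of factorization bandits is governed by the number of parameters plus the sum of the square roots of the out-degrees. A single forecaster pays the first cost, and local tests pay the second.

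It remains open whether these rates can be reached on every graph in polynomial time, given an oracle for choosing actions. Our certificates also need edge outcomes, so node-level feedback would require a different test.

## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Online-to-confidence-set conversions and application to sparse stochastic bandits. AISTATS, 2012.

[2] S. Aral, D. Walker. Identifying influential and susceptible members of social networks. Science, 2012.

[3] M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.

[4] Y. Baraud. Confidence balls in Gaussian regression. Annals of Statistics, 2004.

[5] J. L. Bentley,. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. Journal of Algorithms, 1980.

[6] A. Carpentier, O. Klopp, M. Löffler, R. Nickl. Adaptive confidence sets for matrix completion. Bernoulli, 2018.

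[7] W. Chen, Y. Wang, Y. Yuan, Q. Wang. Combinatorial multi-armed bandit and its extension to probabilistically triggered arms. JMLR, 2016.

[8] D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

[9] Y. Ingster, I. Suslina. Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer, 2003.

[10] Y. Jedra, W. Réveillard, S. Stojanovic, A. Proutiere. Low-rank bandits via tight two-to-infinity singular subspace recovery. ICML, 2024.

[11] K.-S. Jun, R. Willett, S. Wright, R. Nowak. Bilinear bandits with low-rank structure. ICML, 2019.

[12] S. Katariya, B. Kveton, C. Szepesvári, C. Vernade, Z. Wen. Stochastic rank-1 bandits. AISTATS, 2017.

[13] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. KDD, 2003.

[14] K.-C. Li. Honest confidence regions for nonparametric regression. Annals of Statistics, 1989.

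[15] X. Liu, J. Zuo, S. Wang, C. Joe-Wong, J. C. S. Lui, W. Chen. Batch-size independent regret bounds for combinatorial semi-bandits with probabilistically triggered arms or independent arms. NeurIPS, 2022.

[16] P. Perrault, J. Healey, Z. Wen, M. Valko. Budgeted online influence maximization. ICML, 2020.

[17] J. Robins, A. van der Vaart. Adaptive nonparametric confidence sets. Annals of Statistics, 2006.

[18] Q. Wang, W. Chen. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. NeurIPS, 2017.

[19] Z. Wen, B. Kveton, M. Valko, S. Vaswani. Online influence maximization under independent cascade model with semi-bandit feedback. NeurIPS, 2017.

[20] Q. Wu, Z. Li, H. Wang, W. Chen, H. Wang. Factorization bandits for online influence maximization. KDD, 2019. arXiv:1906.03737.

[21] T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.

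[22] Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. Annals of Statistics, 1999.

## 6 Supplement

Write $\sigma_e^2=p_e(1-p_e)$. We use Bernstein's inequality in the following form. If independent centered variables are bounded in absolute value by $b$ and have total variance at most $v$, their sum exceeds $\sqrt{2vL}+2bL/3$ in absolute value with probability at most $2e^{-L}$.

### 6.1 Proof of Theorem 1 and related lemmas

**Proof of Theorem 1.** Let $\mathcal H_t$ be the event that the conclusions of Lemma 2 hold in round $t$. Given $p$, this event is determined by the past. On $\mathcal H_t$, optimism bounds the regret of the round by $f_t(a_t,p_t)-f_t(a_t,p)$.

Condition on the past and on $(a_t,p_t)$, and suppose $\mathcal H_t$ holds. Let $\pi_t$ be the probability that the cascade activates an untested node with out-edges. With sums over the tested active nodes, define
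$$W_t=\mathbb E_t\sum_u\frac{\|p_t-p\|_u^2}{\tau_u},\qquad U_t=\mathbb E_t\sum_u\frac{D_uL}{\tau_u}.$$

Let $V_i\in[0,1]$ be the expected payoff if, after its first $i$ outcomes, the cascade continues with probabilities $p_t$. Thus $V_0=f_t(a_t,p_t)$. Run the cascade under $p$. Stop when it ends, or just before an untested node reveals an edge.

Let $e_i$ be the $i$-th revealed edge. Let $\delta_i\in[-1,1]$ be the difference between the values of $V_i$ after outcomes 1 and 0. Given the earlier outcomes, $V_i-V_{i-1}$ has mean $(p_{e_i}-p_{t,e_i})\delta_i$ and variance $\sigma_{e_i}^2\delta_i^2$. With sums up to the stopping time, put
$$X=\mathbb E_t\sum_i|p_{e_i}-p_{t,e_i}||\delta_i|.$$
Telescoping $V_i$ gives $f_t(a_t,p_t)-f_t(a_t,p)\le X+\pi_t$.

The conditional mean of $V_i^2-V_{i-1}^2$ is at least $\sigma_{e_i}^2\delta_i^2-2|p_{e_i}-p_{t,e_i}||\delta_i|$. Telescoping again gives
$$\mathbb E_t\sum_i\sigma_{e_i}^2\delta_i^2\le1+2X.$$
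By Cauchy–Schwarz and the bound on $w_e$,
$$X^2\le W_t\,\mathbb E_t\sum_iw_{e_i}\delta_i^2\le W_t(3+6X+9U_t).$$
If $X\le1$, this gives $X^2\le9W_t(1+U_t)$. If $X>1$, it gives $9W_t(1+U_t)\ge X>1$. Since the regret of a round is at most 1, on $\mathcal H_t$ it is at most
$$3\sqrt{W_t(1+U_t)}+\pi_t.$$

Because $\tau_u>T_u/6$, the sum of $1/\tau_u$ over the activations of a tested node is at most $6\log T\le L$. Lemmas 1 and 2 therefore give
$$\sum_t\mathbb E[\mathbf 1_{\mathcal H_t}W_t]\le L\big(120(N_dL+1)+432L\Psi\big)\le432L^2\Gamma,\qquad \sum_t\mathbb EU_t\le mL^2.$$
Each node with out-edges is activated at most three times while untested, so $\sum_t\mathbb E\pi_t\le3\Psi$. The complements of the events $\mathcal H_t$ contribute at most 1 in total. Another application of Cauchy–Schwarz gives
$$R(T)\le1+3\Psi+63L\sqrt{\Gamma(T+mL^2)}.$$
Finally, $1+3\Psi\le4\sqrt{\Gamma m}$, which proves the theorem. ∎

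**Proof of Lemma 1.** A member of $\mathcal M$ is specified by one coordinate per light edge, $d$ coordinates per node with $D_u>d$, and $d$ coordinates per node with $D'_v>d$. There are at most $N_d$ coordinates, so $\log|\mathcal M|\le N_dL$.

Round the true factors and the light-edge probabilities toward zero in $\mathcal G$. This changes each probability by at most $2n\sqrt d/(16n^4T)\le\gamma$. After clipping, we obtain $p^\circ\in\mathcal M$ with $|p^\circ_e-p_e|\le2\gamma$. Hence
$$\mathrm{kl}(p_e\|p^\circ_e)\le\frac{4\gamma^2}{\gamma(1-\gamma)}\le8\gamma.$$

The product of the forecast probabilities of the revealed outcomes equals their average likelihood over $\mathcal M$. It is therefore at least their likelihood under $p^\circ$ divided by $|\mathcal M|$. Each outcome has conditional law $\mathrm{Bernoulli}(p_e)$, and at most $mT$ outcomes are revealed. Taking logarithms and expectations gives
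$$\mathbb E\sum_u\Lambda_u\le\log|\mathcal M|+8\gamma mT\le N_dL+1.\qquad∎$$

**Proof of Lemma 2.** Fix $u$ and $\tau$.

*The weights.* For each $e\in E_u$, except with probability $2e^{-L}$,
$$|y^0_e-p_e|\le\sqrt{2\sigma_e^2\nu}+2\nu/3\le\sigma_e^2/2+5\nu/3.$$
The map $x\mapsto x(1-x)$ is 1-Lipschitz on $[0,1]$, so
$$\sigma_e^2+\nu\le w_e\le3\sigma_e^2+9\nu,\qquad |y^0_e-p_e|\le2\sqrt{\nu w_e}.$$

*The center.* It follows that $\hat p_e$ lies between $p_e$ and $\bar q_e$, and that $|\hat p_e-p_e|\le4w_e$. For any $q$,
$$\mathrm{kl}(p_e\|q)=\int_{p_e}^q\frac{x-p_e}{x(1-x)}\,dx\ge\frac{(q-p_e)^2}{2(\sigma_e^2+|q-p_e|)}.$$
Consequently,
$$\frac{(\hat p_e-p_e)^2}{w_e}\le10\,\mathrm{kl}(p_e\|\hat p_e)\le10\,\mathrm{kl}(p_e\|\bar q_e).$$
By convexity of kl, $\|\hat p-p\|_u^2\le10\Lambda_u(t)$ in every round that uses this certificate.

*The radius.* Condition on the history at the end of the round containing the $\tau$-th activation of $u$. The next $2\tau$ table entries on each edge of $E_u$ are independent of that history. Define
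$$z_e=\sqrt{\tau/w_e}\,(p_e-\hat p_e),\qquad \xi^i_e=\sqrt{\tau/w_e}\,(y^i_e-p_e).$$
Then $\|z\|=\|p-\hat p\|_u$ and $Z_u=\langle z+\xi^1,z+\xi^2\rangle$.

For a fixed vector $x$, the variable $\langle x,\xi^i\rangle$ is a sum of independent centered terms. Their total variance is at most $\|x\|^2$, and each is bounded by $\|x\|/\sqrt L$. Thus $|\langle x,\xi^i\rangle|\le3\sqrt L\|x\|$, except with probability $2e^{-L}$.

Apply this to $\langle z,\xi^1\rangle$, to $\langle z,\xi^2\rangle$, to each coordinate of $\xi^2$, and, conditionally on $\xi^2$, to $\langle\xi^2,\xi^1\rangle$. We obtain
$$|Z_u-\|z\|^2|\le6\sqrt L\|z\|+9L\sqrt{D_u}\le\tfrac12\|z\|^2+27L\sqrt{D_u}.$$
Hence
$$\|z\|^2\le\rho_u\le3\|z\|^2+108L\sqrt{D_u}.$$
The first inequality says that $p$ satisfies the constraint at $u$. For $p'\in\mathcal C_t$, the triangle inequality gives $\|p'-p\|_u^2\le4\rho_u$, which yields the stated bound.

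We used at most $5D_u$ events for each pair $(u,\tau)$. Their total failure probability is at most $10mTe^{-L}\le1/T$. ∎

### 6.2 Proof of Theorem 2 and related lemmas

We first record a payoff that rewards knowledge of a sign pattern.

**Lemma 4.** Let $F_1,\dots,F_M$ be disjoint nonempty sets of edges, all of which are revealed. Let $s\in\{\pm1\}^M$ and $0\le\varepsilon\le1/2$. For $e\in F_j$, set $\alpha_e=(M|F_j|)^{-1/2}$ and suppose $p_e=(1+\varepsilon s_j\alpha_e)/2$. For a guess $s'\in\{\pm1\}^M$, let $f(s')$ be the expectation of
$$\frac12+\frac12\sin\Big(\sum_js'_j\sum_{e\in F_j}\alpha_e(2Y_e-1)\Big).$$
If $\varepsilon=0$, then $f\equiv1/2$. In general,
$$f(s)\ge\frac12+\frac\varepsilon{16},\qquad f(s)-f(s')\ge\frac{\varepsilon}{8M}\,|\{j:s'_j\ne s_j\}|.$$

**Proof.** Edge $e\in F_j$ contributes the factor $\cos\alpha_e+\mathrm i\,s'_js_j\varepsilon\alpha_e\sin\alpha_e$ to the characteristic function of the sum. Therefore
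$$f(s')=\frac12+\frac\kappa2\sin\Big(\sum_js'_js_j\phi_j\Big),\qquad \phi_j=\sum_{e\in F_j}\arctan(\varepsilon\alpha_e\tan\alpha_e).$$
Here $\kappa$ does not depend on $s'$, and $\kappa\ge\prod_e\cos\alpha_e\ge1-\frac12\sum_e\alpha_e^2=\frac12$.

On $[0,1]$ we have $x\le\tan x\le2x$ and $x/2\le\arctan x\le x$. Thus $\varepsilon/(2M)\le\phi_j\le2\varepsilon/M$. The argument of the sine lies in $[-1,1]$, where the derivative of the sine is at least $1/2$. Both inequalities follow. ∎

**Lemma 5.** Let $\mu$ be a random vector with entries in $[-1,1]$, and let $\mu'$ be an independent copy. Given $\mu$, draw $t$ independent samples from each of the distributions $\mathrm{Bernoulli}((1+\mu_e)/2)$. If $\mathbb E\exp(t\langle\mu,\mu'\rangle)\le5/4$, the resulting law is within total variation $1/4$ of independent fair coins.

**Proof.** Under fair coins, the second moment of the likelihood ratio is $\mathbb E\prod_e(1+\mu_e\mu'_e)^t\le5/4$. Now use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. ∎

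**Proof of Theorem 2.** We distinguish two cases.

*Case 1: $\Psi\le64N_d$.* Suppose that the in-degree terms account for at least half of $N_d$. The other possibility is handled by exchanging the two factors.

Color the nodes independently and uniformly with $d$ colors. Group together edges that have the same head and the same tail color. The expected number of nonempty classes at $v$ is
$$d\big(1-(1-1/d)^{D'_v}\big)\ge\tfrac12\min(d,D'_v).$$
Fix a coloring with $M\ge N_d/4$ nonempty classes. Every $p\in[0,1]^E$ that is constant on these classes belongs to $\mathcal P_d$: take $\theta_u$ to be the basis vector of the color of $u$, and list the class probabilities in $\beta_v$.

Every action seeds all nodes and chooses a guess in Lemma 4. Take $s$ uniform and $\varepsilon^2=M/(8T)$, which is at most $1/8$ because $M\le m\le T$. For $0\le x\le1/2$ we have $\mathrm{kl}(\frac{1+x}2\|\frac{1-x}2)\le4x^2$. Flipping one sign therefore changes the law of all the data by relative entropy at most $4T\varepsilon^2/M=1/2$.

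By Pinsker's inequality, each sign is guessed incorrectly in each round with probability at least $1/4$. Lemma 4 gives average regret at least $T\varepsilon/32=\Omega(\sqrt{N_dT})$. In this case $\Gamma\le65N_d$.

*Case 2: $\Psi>64N_d$.* Partition the nodes uniformly at random into $V_1$ and $V_2$. Let $k_u$ count the out-neighbors of $u$ in $V_2$. Since $\sqrt{k_u}\ge k_u/\sqrt{D_u}$ when $D_u\ge1$, some partition satisfies
$$\Sigma:=\sum_{u\in V_1}\sqrt{k_u}\ge\Psi/4.$$
Every out-neighbor of $u$ contributes at least 1 to $N_d$. Hence $\sqrt{k_u}\le D_u\le N_d\le\Sigma/16$.

An action seeds a single node $u\in V_1$ with $k_u\ge1$. It also chooses a guess for the payoff of Lemma 4, whose classes are the individual edges from $u$ to $V_2$. In the null model, edges from $V_1$ to $V_2$ have probability $1/2$, and all other edges have probability 0. A node of $V_1$ is then active only when seeded.

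Let $N_u$ count the rounds in which $u$ is seeded. Some admissible $u$ has $\mathbb E_0N_u\le T\sqrt{k_u}/\Sigma$. Put $t=\lfloor8T\sqrt{k_u}/\Sigma\rfloor\le T/2$. Markov's inequality gives $\Pr_0(N_u\le t)\ge7/8$.

Now draw uniform signs $s_v$, set $\varepsilon^2=\Sigma/(16T)\le1/16$, and change only the edges from $u$ to $V_2$, to
$$p_{uv}=\tfrac12\big(1+\varepsilon s_v/\sqrt{k_u}\big).$$
This vector lies in $\mathcal P_2$. Indeed, take $\beta_v=(1,s_v)$ on $V_2$, $\theta_u=(\frac12,\frac{\varepsilon}{2\sqrt{k_u}})$, $\theta_x=(\frac12,0)$ on the rest of $V_1$, and zero for all other factors. For $\mu_v=\varepsilon s_v/\sqrt{k_u}$,
$$\mathbb E\exp(t\langle\mu,\mu'\rangle)\le\exp\big(t^2\varepsilon^4/(2k_u)\big)\le e^{1/8}<5/4.$$

The event $\{N_u\le t\}$ depends on the changed edges only through their first $t$ table entries. By Lemma 5, it has probability at least $5/8$ under the mixture. Every round that does not seed $u$ costs at least $\varepsilon/16$. The average regret is therefore at least
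$$\frac58\cdot\frac T2\cdot\frac\varepsilon{16}=\Omega(\sqrt{\Sigma T}).$$
In this case $\Gamma\le8\Sigma$, which completes the proof. ∎

### 6.3 Proof of Theorem 3 and related lemma

**Proof of Theorem 3.** A node belongs to at most $J$ blocks at each level. It is therefore activated at most $\tau+2\tau J\le3J\tau$ times while uncertified at level $\tau$.

In round $t$, assign each giving node to the highest level at which it was certified at the start of the round. Let $I_{t,\tau}$ be the set assigned to level $\tau$, and let $i_{t,\tau}=|I_{t,\tau}|\le r$. A node assigned to $\tau$ is uncertified at $2\tau$, or else $2\tau>T$. In either case,
$$|\{t:u\in I_{t,\tau}\}|\le6J\tau.\tag{1}$$
Each node is left unassigned at most $3J$ times.

Suppose the conclusions of Lemma 3 hold in round $t$, an event determined by the past. Optimism and smoothness bound the regret of the round by $B$ times the conditional expectation of $\sum_{e\text{ revealed}}|p_{t,e}-p_e|$. Unassigned nodes contribute at most $3Jm$ to these sums over all rounds.

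Split $I_{t,\tau}$ among the at most $J$ current blocks. Each nonempty part $I$ has $b(I)\le10dL\sqrt{c\,i_{t,\tau}}$, because $r\le c$. There are at most $Di_{t,\tau}$ edges leaving $I_{t,\tau}$. Lemma 3 and Cauchy–Schwarz give
$$\sum_{u\in I_{t,\tau}}\sum_{e\in E_u}|p_{t,e}-p_e|\le\sqrt{\frac{6rD}{\tau}\sum_{u\in I_{t,\tau}}\Lambda_u}+\sqrt{200JdLD\sqrt{rc}\ \frac{i_{t,\tau}}\tau}.$$
By (1) and Cauchy–Schwarz, the sum of the right side over $t$ is at most
$$\sqrt{36JrDT\sum_u\Lambda_u}+\sqrt{1200J^2dLnDT\sqrt{rc}}.$$
Take expectations and use Lemma 1 with $N_d\le2dn$. There are at most $L$ levels, $J\le L$, and $\sqrt r\le(rc)^{1/4}$. This gives the stated bound for these rounds.

In any round, $a_t$ is optimal for $p_t$, so smoothness bounds its regret by $2Bm$. Failure of Lemma 3 therefore contributes at most $32BmnT^2e^{-L}\le B$. ∎

**Proof of Lemma 3.** Fix a level and a block, and condition on the history when the block opens. Its members and their vectors $\bar q$ are now fixed. Their future table entries are independent of this history. We prove the required estimates for all subsets of the block, including members whose test entries are never revealed.

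Fix $I$ and $\Theta$. Write $\Pi=\Pi_\Theta$, and let $k\le2d|\partial I|$ be its rank. On $E_I$, put $z=\sqrt\tau(p-\bar q)$ and $\xi^i=\sqrt\tau(y^i-p)$. Hoeffding's lemma gives $\mathbb Ee^{\langle x,\xi^i\rangle}\le e^{\|x\|^2/8}$ for every $x$.

Let $g$ be a standard Gaussian vector. For $|\lambda|\le2$,
$$\mathbb Ee^{\lambda\langle\Pi\xi^1,\xi^2\rangle}\le\mathbb Ee^{\lambda^2\|\Pi\xi^1\|^2/8}=\mathbb Ee^{\lambda\langle g,\Pi\xi^1\rangle/2}\le\mathbb Ee^{\lambda^2\|\Pi g\|^2/32}\le e^{\lambda^2k/16}.$$
For $x>0$, Chernoff's bound with $|\lambda|=\min(2,4\sqrt{x/k})$ shows that $|\langle\Pi\xi^1,\xi^2\rangle|\le\sqrt{kx}+x$, except with probability $2e^{-x}$. The case $k=0$ is trivial. With the same failure probability,
$$|\langle\Pi z,\xi^1+\xi^2\rangle|\le\|\Pi z\|\sqrt x\le\tfrac12\|\Pi z\|^2+\tfrac x2.$$
Taking $x=3dL|I|$ yields
$$\big|\langle\Pi(z+\xi^1),\Pi(z+\xi^2)\rangle-\|\Pi z\|^2\big|\le\tfrac12\|\Pi z\|^2+b(I).\tag{2}$$

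There are at most $n^ie^{dLi}\le e^{2dLi}$ pairs $(I,\Theta)$ with $|I|=i$. Hence (2) holds for all pairs in the block, except with probability $4\sum_{i\ge1}e^{-dLi}\le8e^{-L}$. There are at most $2nT$ blocks over all levels.

For the rounded true influence factors, the distance from $z$ to the range of $\Pi_\Theta$ is at most $\gamma\sqrt{\tau m}\le1$. Applying (2) to this choice gives
$$\|z\|^2\le2Z(I)+2b(I)+1\le2\max(Z(I),0)+3b(I).$$
Thus $p\in\mathcal C'_t$.

Applying (2) to the maximizing $\Theta$ shows that the right side is at most $3\|z\|^2+5b(I)$. For $p'\in\mathcal C'_t$, the triangle inequality now gives
$$\tau\sum_{e\in E_I}(p'_e-p_e)^2\le12\|z\|^2+20b(I).$$
Finally, convexity and Pinsker's inequality give $\|z\|^2\le\frac12\sum_{u\in I}\Lambda_u(t)$. ∎

### 6.4 Proof of Theorem 4

Take $n/(2D)$ disjoint copies of $K_{D,D}$, with all edges directed from left to right. Divide the copies equally among $c/D$ *slots*. Within each copy, divide the left nodes into groups of size $h=rD/c$, which lies between 1 and $D$. Each slot then has $A=n/(2r)\ge16$ groups.

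An action seeds one group in each slot and selects a subset $F$ of their out-edges. Its payoff is $\sum_{e\in F}(Y_e-1/2)$. This objective is 1-smooth and nondecreasing in $p$. Every cascade has exactly $r$ giving and $c$ receiving nodes.

Independently in each slot, choose a uniform hidden group. Draw uniform signs $x_u$ for its nodes and $y_v$ for their $D$ receiving nodes. On its edges set
$$p_{uv}=\tfrac12(1+\varepsilon x_uy_v),\qquad \varepsilon^2=\frac{A}{24T\sqrt{hD}}\le1.$$
All other edges have probability $1/2$. Different slots share no nodes, so $p\in\mathcal P_2$. Explicitly, take $\theta_u=(\frac12,\frac{\varepsilon x_u}2)$ on hidden groups and $\beta_v=(1,y_v)$ on their receiving nodes, and use $(\frac12,0)$ and $(1,0)$ elsewhere.

The regret is a sum of nonnegative contributions from the slots. Fix one slot and put $t=\lfloor8T/A\rfloor\le T/2$. Let $\mathcal A$ be the event that its hidden group is seeded at most $t$ times. If the perturbation in this slot is removed, the learner's actions are independent of the hidden group. Markov's inequality then gives $\Pr(\mathcal A)\ge7/8$.

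To restore the perturbation, apply Lemma 5 with $\mu_{uv}=\varepsilon x_uy_v$. Let $X$ and $X'$ be independent sums of $h$ and $D$ uniform signs. Since $t^2\varepsilon^4hD\le1/9$,
$$\mathbb Ee^{t\langle\mu,\mu'\rangle}=\mathbb Ee^{t\varepsilon^2XX'}\le\mathbb Ee^{t^2\varepsilon^4DX^2/2}\le(1-t^2\varepsilon^4hD)^{-1/2}<5/4.$$
The event $\mathcal A$ depends on the perturbed edges only through their first $t$ table entries. Hence $\Pr(\mathcal A)\ge5/8$ in the perturbed model.

Let $\varphi\in[0,1]$ be the fraction of the hidden group's edges with $x_uy_v=1$. Since $\mathbb E\varphi=1/2$, we have $\mathbb E[\varphi\mathbf 1_{\mathcal A}]\ge1/2-3/8=1/8$. Every round that misses the hidden group costs $\varphi hD\varepsilon/2$ in this slot.

Summing over the $c/D$ slots, the average regret is at least
$$\frac cD\cdot\frac T2\cdot\frac{hD\varepsilon}2\cdot\frac18=\frac{rDT\varepsilon}{32}=\frac{\sqrt{nDT}\,(rc)^{1/4}}{32\sqrt{48}}.$$
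Some $p$ in the support of the prior attains this bound. ∎
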